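# GAUSSIAN COUPLING OF THE LOCAL KENDALL PROCESS: LOWER BOUNDS, AND KERNELS THAT ATTAIN THEM

Claude

*Autonomous unpublished manuscript*

The monotonicity tests of Ghosal, Sen and van der Vaart are calibrated by coupling a studentized local Kendall process, under a constant regression function, with a stationary Gaussian process. We study how small the uniform error of such a coupling can be, in probability, for a smooth positive design density and a bandwidth $h\asymp n^{-\beta}$. For $1/3<\beta<1/2$ it cannot be of smaller order than $(nh)^{-3/4}\sqrt{\log n}$. For $\beta<1/3$ it cannot be of smaller order than $h^{3/2}$, unless the Schwarzian derivative of the design distribution function vanishes on the interval tested. Both bounds hold for all continuous kernels of bounded variation, and both are attained by sufficiently smooth kernels that satisfy a Fourier positivity condition. For a uniform design and $\beta<1/3$, any prescribed polynomial rate is attained by kernels of this kind.

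*Key words and phrases.* Gaussian process, Kendall's tau, lower bound, monotone regression, strong approximation, U-process.

## 1. Introduction

Suppose that $n$ independent pairs are drawn from the model $Y=m(X)+\varepsilon$, with $\varepsilon$ independent of $X$. To test whether $m$ increases on a compact interval $T$, Ghosal, Sen and van der Vaart (2000), henceforth GSV, compute a studentized Kendall's tau in a sliding window of half-width $h$. A constant $m$ is least favorable, and their null theory rests on their Theorem 3.1. It couples the resulting process with a stationary Gaussian process, with uniform error

$$O_p\big((nh^2)^{-1/4}\sqrt{\log n}+h\sqrt{\log n}\big).\tag{1.1}$$

For $h\asymp n^{-\beta}$ this covers $0<\beta<1/2$. We ask how far (1.1) can be improved.

The process has become a standard example in Gaussian approximation. Lee, Linton and Whang (2009) adapt it to stochastic monotonicity, and Chetverikov (2019) studies related multiscale tests. Chen and Kato (2020), following Chernozhukov, Chetverikov and Kato (2014), approximate the supremum of a U-process without coupling its path. Li, Cai and Hu (2026) couple sequential U-statistics in Euclidean norm.

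For the path, GSV discard the degenerate part of the U-process and apply the theorem of Rio (1994) to the Hájek projection. Cattaneo and Yu (2024) sharpen Rio's theorem. For several kernel-type empirical processes they reach the order of Komlós, Major and Tusnády (1975), which in the present scaling is $(nh)^{-1/2}$ up to logarithms. This route can go no further, since the discarded part is itself of order $(nh)^{-1/2}$. We know of no earlier lower bound that applies to all couplings of the local Kendall process.

We prove the following for a design density $f$ that is smooth and positive near $T$.

| Bandwidth | Design | Lower bound | Rate attained |
|---|---|---|---|
| $1/3<\beta<1/2$ | any such $f$ | $(nh)^{-3/4}\sqrt{\log n}$ | the same |
| $\beta<1/3$ | $2ff''\not\equiv3f'^2$ on $T$ | $h^{3/2}$ | the same |
| $\beta<1/3$ | $f$ constant near $T$ | — | $n^{-A}$, for any given $A$ |

The lower bounds hold for every continuous kernel of bounded variation. The last column requires condition $(K_p)$ of Section 4, with smoothness $p$ large enough in terms of $\beta$ and $A$. We construct such kernels. The Epanechnikov kernel is not among them, and we do not treat $\beta=1/3$.

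Thus the order $(nh)^{-1/2}$ is not a barrier. Moreover, for a uniform design the best exponent over all kernels jumps from infinity to a finite value as $\beta$ passes $1/3$.

The lower bounds come from a feature of Kendall's tau. Its effective kernel is odd, so the spectral density of the limit process vanishes at the origin. An average of the limit over $\ell$ consecutive windows has variance of order $\ell^{-3}$, while the degenerate part of the U-process contributes $(nh\ell)^{-1}$. The two balance at $\ell=(nh)^{1/2}$, which gives the exponent $3/4$. That many windows fit into $T$ only when $nh^3$ is bounded. Such long averages resemble the local Mann–Kendall statistics of Romano and Tirlea (2024).

For the upper bounds we keep the degenerate part. We show that a growing vector of Fourier coefficients is close to Gaussian in total variation, so that it can be made exactly equal to a Gaussian vector with high probability. This viewpoint is familiar from asymptotic equivalence of experiments [Nussbaum (1996)]. Related ideas are the $\chi^2$ central limit theorem of Bobkov, Chistyakov and Götze (2019), and the observation of Klartag and Sodin (2012) that generic coefficients remove the lattice effect in sums of signs.

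Section 2 gives the assumptions and represents the process as a sum of random signs. Section 3 contains the lower bounds and Section 4 the couplings. The longer proofs are in Section 5, and three auxiliary results are in the Appendix.

## 2. The process and its sign representation

Throughout, $m$ is constant, the error distribution function $G$ is continuous, and $h\asymp n^{-\beta}$ with $0<\beta<1$. The density $f$ is positive and infinitely differentiable on a neighborhood of $T$. The kernel $k$ is a continuous symmetric probability density of bounded variation, supported in $[-1,1]$, with distribution function $K$. Put

$$\Phi=K(1-K),\qquad \phi=-\Phi'=(2K-1)k,\qquad N=nh,\qquad \nu=N^{-1/2}.$$

Constants $c,C$ may change from line to line and do not depend on $n$.

We measure location in units of $h$. Let $x_i=X_i/h$, $f_h(x)=f(hx)$ and

$$\Gamma(x,x';t)=\operatorname{sign}(x-x')\,k(x-t)\,k(x'-t).$$

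The process that GSV would write as $\sqrt n\,U_n(ht)/\hat\sigma_n(ht)$ is

$$Z_n(t)=\kappa\,D(t)^{-1/2}\sum_{i<j}\operatorname{sign}(Y_j-Y_i)\,\Gamma(x_i,x_j;t),\qquad \kappa=\frac{\sqrt3\,\nu}{(n-1)h}\asymp\nu^3,\tag{2.1}$$

where

$$D(t)=\frac1{n(n-1)(n-2)h^3}\sum_{i,j,l\ \rm distinct}\Gamma(x_i,x_j;t)\,\Gamma(x_i,x_l;t).$$

We set $Z_n=0$ where $D\le0$. The approximating process $\xi$ is centered, stationary and Gaussian, with covariance $\rho(s)=\int\phi(z)\phi(z-s)\,dz/\|\phi\|_2^2$. A *coupling* is any joint distribution of $Z_n$ and $\xi$. Its error is

$$\mathcal R_n=\sup_{t\in T/h}|Z_n(t)-\xi(t)|.$$

Observations farther than $h$ from $T$ play no role. After changing $f$ away from $T$ and rescaling, we may therefore assume that $f$ is smooth and positive on the circle $\mathbb R/\mathbb Z$. If $f$ is constant near $T$, we may assume that $f\equiv1$. From now on the $x_i$, $Z_n$ and $\xi$ live on a circle of length $1/h$, of which $T/h$ is a proper arc.

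Let $V_i=1-2G(\varepsilon_i)$ and $s_i=\operatorname{sign}V_i$, and relabel the observations so that $|V_1|<\dots<|V_n|$. The $x_i$ remain i.i.d., and the $s_i$ are independent fair signs, independent of the $x_i$. For $j<i$ we have $\operatorname{sign}(Y_j-Y_i)=\operatorname{sign}(V_i-V_j)=s_i$, as in the classical identity for the signed rank statistic. Hence the sum in (2.1) equals

$$\sum_is_i\Theta_i(t),\qquad \Theta_i(t)=\sum_{j<i}\Gamma(x_i,x_j;t).$$

Put $\bar\Gamma(x;t)=\int\Gamma(x,x';t)f_h(x')\,dx'$ and $\varsigma^2(t)=ED(t)=\int\bar\Gamma(x;t)^2f_h(x)\,dx$. For large $n$, $\varsigma^2$ takes its values in a fixed compact subset of $(0,\infty)$. Let $\chi$ be a smooth, compactly supported function that equals $z^{-1/2}$ near this set. With $u_i=(i-1)/(n-1)$, define

$$b_i=\kappa\,\chi(D)\,\Theta_i,\qquad a_i=\frac{\sqrt3\,u_i\nu\,\bar\Gamma(x_i;\cdot)}{\varsigma},\qquad a_i^0=\frac{\sqrt3\,u_i\nu\,\phi(x_i-\cdot)}{f_h(x_i)^{1/2}\|\phi\|_2},\qquad e_i=b_i-a_i.$$

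These functions vanish outside $[x_i-1,x_i+1]$ and depend only on the points within distance 2 of $x_i$. Direct calculation gives

$$\sum_iE\,a_i^0(t)a_i^0(t')=\frac{2n-1}{2n-2}\,\rho(t-t').\tag{2.2}$$

For an interval $I$ of indices, let

$$\delta_I(x)=\sup_{J}\Big|\#\{j\in I:x_j\in J\}-h|I|\int_Jf_h\Big|,$$

where $J$ runs over the arcs in $[x-2,x+2]$. Apply Bernstein's inequality to the number of points in $[x-2,x+2]$, and the Dvoretzky–Kiefer–Wolfowitz inequality given that number. This yields

$$P\big(\delta_I(x)>z(1+h|I|)^{1/2}\big)\le Ce^{-cz}.\tag{2.3}$$

Call $I$ *regular* if $\sup_x\delta_I(x)\le(1+h|I|)^{1/2}\log^2n$, and let $\mathcal E$ be the event that all intervals are regular. By (2.3), $P(\mathcal E^c)$ is smaller than any power of $n$, also conditionally on one or two of the points. The functions of the design that occur below are bounded by powers of $n$, so we ignore $\mathcal E^c$ when taking their expectations.

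Write $|\cdot|_r$ for the $C^r$ norm. Write $\nabla_j$ for the change caused by replacing $x_j$ with an independent copy. For such differences, "on $\mathcal E$" refers to all the samples involved.

**LEMMA 2.1.** *Let $r=0$, or let $k\in C^{r+1}(\mathbb R)$. The following hold for large $n$, uniformly in the indices and in $x_i$.*

(a) *$|a_i|_r\le C\nu$ and $|a_i-a_i^0|_r\le C\nu h$. If $f\equiv1$, then $a_i=a_i^0$.*

(b) *$E(|e_i|_r^2\mid x_i)\le C\nu^4$ and $|E(e_i\mid x_i)|_r\le C\nu^3$. On $\mathcal E$, $|e_i|_r\le C\nu^2\log^2n$ and $Z_n=\sum_is_ib_i$.*

(c) *On $\mathcal E$, $|\nabla_jb_i|_r\le C\nu^3$ and $|\nabla_j\nabla_lb_i|_r\le C\nu^5$ for distinct $i,j,l$.*

The proof is in Section 5.

## 3. Lower bounds

The first obstruction is random. It comes from the terms $e_i$.

**THEOREM 3.1.** *Under the assumptions of Section 2, let $1/3<\beta<1$. There is a $c>0$ such that every sequence of couplings satisfies*

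$$\liminf_{n\to\infty}P\big(\mathcal R_n\ge c\,(nh)^{-3/4}\sqrt{\log n}\big)>0.$$

PROOF. We first show that, for a small constant $u_*>0$,

$$P\Big(\Big|\int b_i\Big|\ge c\nu^2\ \Big|\ x_i\Big)\ge\frac12,\qquad u_*n/2<i\le u_*n.\tag{3.1}$$

Write $\int b_i=\kappa\int\Theta_i/\varsigma+\kappa\int(\chi(D)-1/\varsigma)\Theta_i$. Given $x_i$, the first term is a sum of $i-1$ i.i.d. variables bounded by $C\nu^3$. Each vanishes with probability $1-O(h)$ and exceeds $c\nu^3$ in modulus with probability at least $ch$, so its variance is at least $ch\nu^6$. By the Berry–Esseen theorem, the first term exceeds $c\sqrt{u_*}\,\nu^2$ in modulus with probability at least $3/4$.

On $\mathcal E$ we have $|\Theta_i|\le Cu_*N$. By (2.3) and (5.1) below, $|\chi(D)-1/\varsigma|\le C\nu$ on $[x_i-1,x_i+1]$ with probability at least $7/8$. The second term is then at most $Cu_*\nu^2$. For large $n$ these constants do not depend on $u_*$, and (3.1) follows.

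Let $\ell=B/\nu$, where $B$ is a large constant on which $c$ and $C$ will not depend. Place in $T/h$ as many disjoint arcs of length $4\ell$ as possible. Their number is of order $1/(h\ell)=\nu/(Bh)$, which is a positive power of $n$ because $\beta>1/3$. On each arc take a trapezoidal weight $w$ that equals $1/\ell$ on the middle part of length $\ell$ and falls to zero with slope $\ell^{-2}$. Thus $\int w=2$. Since $\phi=-\Phi'$,

$$\operatorname{var}\int w\xi=\|\Phi*w'\|_2^2/\|\phi\|_2^2\le C\ell^{-3}.$$

Hence, with probability tending to one,

$$\max_w\int w\xi\le C\ell^{-3/2}\sqrt{\log n}=\frac CB\,\nu\ell^{-1/2}\sqrt{\log n}.\tag{3.2}$$

Call $i$ *active* for $w$ if $[x_i-1,x_i+1]$ lies in the flat part of $w$ and $|\int b_i|\ge c\nu^2$. In that case $|\int wb_i|\ge c\nu^2/\ell$. By (3.1) the expected number of active indices is at least $cn$. Since there are at most $n$ of them, their number exceeds $cn/2$ with probability at least $c/2$. On $\mathcal E$ each arc contains at most $CN\ell$ points. So, with probability bounded away from zero, at least $c/(h\ell)$ arcs have at least $cN\ell$ active indices each.

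Condition on such a design, and consider such an arc. Split its active indices into $L=\lfloor c_1\log n\rfloor$ groups of nearly equal size. By the Paley–Zygmund inequality, a weighted sum of fair signs is at least half its standard deviation with probability at least $3/32$. The inactive indices contribute a symmetric variable. Therefore, with probability at least $\frac12(3/32)^L$,

$$\int wZ_n=\sum_is_i\int wb_i\ \ge\ cL\,\frac{\nu^2}\ell\Big(\frac{N\ell}L\Big)^{1/2}=c\,\nu\ell^{-1/2}\sqrt L.\tag{3.3}$$

Different arcs involve different signs. Choose $c_1=c_1(\beta)$ so that $(3/32)^L\nu/h\to\infty$. Then (3.3) holds for some arc with conditional probability tending to one.

Finally, $|\int w(Z_n-\xi)|\le2\mathcal R_n$. For large $B$, (3.2) and (3.3) give the result. □

For wider bandwidths the obstruction is deterministic and comes from the design.

**THEOREM 3.2.** *Under the assumptions of Section 2, let $\beta<1/3$, and suppose that $2ff''\ne3f'^2$ at some point of $T$. There is a $c>0$ such that every sequence of couplings satisfies*

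$$\liminf_{n\to\infty}P(\mathcal R_n\ge ch^{3/2})>0.$$

PROOF. For a smooth $w$ supported in the interior of $T$, put $\mathcal I(z)=h^{-1/2}\int w(ht)z(t)\,dt$. Then $|\mathcal I(Z_n)-\mathcal I(\xi)|\le Ch^{-3/2}\mathcal R_n$. It suffices to find a $w$ for which $\mathcal I(Z_n)$ and $\mathcal I(\xi)$ have different limit laws.

Let $\mu=\int s\phi(s)\,ds=\int\Phi>0$ and $c_k=\mu/\|\phi\|_2$. Since $\int w(ht)\phi(x-t)\,dt=-h\mu w'(hx)+O(h^2)$, the variance of $\mathcal I(\xi)$ tends to $c_k^2\int w'^2$.

By Lemma 2.1(b), $\sum_is_i\mathcal I(e_i)$ has variance at most $Cn\nu^4/h=C/(nh^3)\to0$. To treat the $a_i$, expand

$$\bar\Gamma(x;t)=f(ht)\phi(x-t)+hf'(ht)\psi(x-t)+O(h^2),\qquad \psi(s)=k(s)\int\operatorname{sign}(s-z)\,zk(z)\,dz.$$

The function $\psi$ is even, and exchanging $s$ and $z$ shows that $\int\psi=-\mu$. As $\phi$ is odd, $\varsigma^2(t)=f(ht)^3\|\phi\|_2^2+O(h^2)$. With $v=f'/(2f)$ we obtain

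$$\mathcal I(a_i)=-\sqrt{3/n}\;u_i\,\big\{c_k\,[f^{-1/2}(w'+vw)](X_i)+O(h)\big\}.$$

By the Lindeberg theorem, $\mathcal I(Z_n)$ is asymptotically normal with variance

$$c_k^2\int(w'+vw)^2=c_k^2\int w'^2+c_k^2\int\frac{3f'^2-2ff''}{4f^2}\,w^2.$$

Take $w$ supported where $3f'^2-2ff''$ has a constant nonzero sign. □

The coefficient of $w^2$ in the last integral is $-1/2$ times the Schwarzian derivative of the design distribution function. It vanishes on $T$ exactly when $f^{-1/2}$ is affine there.

## 4. Gaussian process approximation

Let $\hat\Phi$ be the Fourier transform of $\Phi$. We use the condition

$$k\in C^p(\mathbb R)\quad\text{and}\quad\hat\Phi(\omega)\ge c(1+|\omega|)^{-p-5}\ \text{ for all real }\omega.\tag{$K_p$}$$

It makes the origin the only zero of the spectral density of $\xi$. Lemma A.3 provides such a kernel for every odd $p\ge3$.

**THEOREM 4.1.** *Let $0<\beta<1/2$ and $A\ge1$. There is a $p_0=p_0(\beta,A)$ such that, under the assumptions of Section 2 and $(K_p)$ with $p\ge p_0$, couplings exist with the following errors.*

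(a) *If $\beta<1/3$ and $f$ is constant near $T$, then $\mathcal R_n=O_p(n^{-A})$.*

(b) *If $\beta<1/3$, then $\mathcal R_n=O_p(h^{3/2})$.*

(c) *If $\beta>1/3$, then $\mathcal R_n=O_p\big((nh)^{-3/4}\sqrt{\log n}\big)$.*

The proof has four steps:

1. the signs are replaced by normal variables;
2. the high frequencies are removed and the others standardized;
3. the random covariance matrix is replaced by a deterministic one, at a small cost in total variation;
4. the resulting Gaussian process is compared with $\xi$.

Lemmas 4.1 and 4.2, proved in Section 5, carry out the first step and the harder case of the third. Successive couplings are joined by the gluing lemma. From now on $\beta<1/2$ and $(K_p)$ holds. Then $\nu^2=o(h)$ and $n\nu^4=1/(nh^2)\to0$.

**LEMMA 4.1.** *If $p$ is large enough in terms of $\beta$ and $A$, there are independent standard normal variables $g_i$, independent of the design, such that $Z^*=\sum_ig_ib_i$ satisfies $\|Z_n-Z^*\|_\infty=O_p(n^{-A})$.*

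We need some notation. For $\omega\in2\pi h\mathbb Z$, let $z_\omega=\sqrt h\int z(t)e^{-\mathrm i\omega t}dt$ be the orthonormal Fourier coefficients of a function $z$ on the circle. Then

$$E|\xi_\omega|^2=S(\omega):=\omega^2\hat\Phi(\omega)^2/\|\phi\|_2^2.$$

Let $\Omega=n^\gamma$. Let $\mathcal Y$ be the Euclidean space of real trigonometric polynomials with frequencies $|\omega|\le\Omega$, with the $L_2$ norm written $|\cdot|$. Its dimension is $d\asymp\Omega/h$, and $\Pi$ denotes the projection onto it.

We write $a\preceq b$ if $a\le C\Omega^{c_0}b$, where $c_0$ is an absolute constant; in particular it does not depend on $p$. Powers of $\log n$ are $\preceq1$. We first fix $\gamma=\gamma(\beta)>0$ so small that each of the finitely many such powers of $\Omega$ used below is $o(\min(nh^2,1/h)^{1/2})$. We then take $p$ large and put $r=p-1$.

A function $z$ supported in an arc of bounded length satisfies

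$$|z_\omega|\le C\sqrt h\,|z|_r(1+|\omega|)^{-r}.\tag{4.1}$$

So for large $p$,

$$E\|Z^*-\Pi Z^*\|_\infty+E\|\xi-\Pi\xi\|_\infty\le Cn\Omega^{1-r}=O(n^{-A}).\tag{4.2}$$

Given a cutoff $\omega_0$ with $h\le\omega_0=O(\sqrt h)$, put $\sigma(\omega)=\max(|\omega|,\omega_0)\hat\Phi(\omega)/\|\phi\|_2$. Define $\tilde z=Wz\in\mathcal Y$ by $\tilde z_\omega=z_\omega/\sigma(\omega)$ for $|\omega|\le\Omega$. By $(K_p)$, the bound (4.1) implies

$$|\tilde z|^2\le C|z|_r^2\;h\sum_{|\omega|\le\Omega}\frac{(1+|\omega|)^{12}}{\max(|\omega|,\omega_0)^2}\le\frac{C|z|_r^2}{\omega_0}.\tag{4.3}$$

Let $\zeta$ be an independent stationary Gaussian process with $E|\zeta_\omega|^2=\sigma^2(\omega)-S(\omega)$. It involves only the frequencies $|\omega|<\omega_0$. Let $J$ be the covariance matrix of $W\zeta$. Then $W(\xi+\zeta)$ is $N(0,I)$, while $W(Z^*+\zeta)$ is, given the design, $N(0,\Sigma)$ with

$$\Sigma=J+\sum_i\tilde b_i^{\otimes2}.$$

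Put $\Sigma^0=J+\sum_i(\tilde a_i^0)^{\otimes2}$. Its summands are independent, and $|\tilde a_i^0|^2\le C\nu^2hd\le C\Omega\nu^2$. By (2.2), the Hilbert–Schmidt norm satisfies

$$E\|\Sigma^0-I\|_{HS}^2\preceq n\nu^4\to0.\tag{4.4}$$

We use two elementary facts. First, if $\sum y_i^{\otimes2}$ has bounded operator norm and $\sum|z_i|^2\le1$, then

$$\Big\|\sum(y_i+z_i)^{\otimes2}-\sum y_i^{\otimes2}\Big\|_{HS}\le C\Big(\sum|z_i|^2\Big)^{1/2}.\tag{4.5}$$

Second, if $\Sigma_2\ge I/2$, Pinsker's inequality gives

$$d_{TV}\big(N(0,\Sigma_1),N(0,\Sigma_2)\big)\le C\|\Sigma_1-\Sigma_2\|_{HS}.\tag{4.6}$$

These facts suffice when $\beta<1/3$. When $\beta>1/3$ we must also use the cancellation that comes from averaging over the design.

**LEMMA 4.2.** *Let $1/3<\beta<1/2$ and $\omega_0=B\nu$, where $B$ is a sufficiently large constant. Put*

$$\Xi=\sum_i\big\{(\tilde a_i^0+\tilde e_i)^{\otimes2}-(\tilde a_i^0)^{\otimes2}\big\},\qquad\bar\Sigma=I+E\Xi.$$

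*Then $\bar\Sigma\ge\frac78I$ for large $n$, and the total variation distance between the law of $W(Z^*+\zeta)$ and $N(0,\bar\Sigma)$ tends to zero.*

PROOF OF THEOREM 4.1. By Lemma 4.1 it is enough to couple $Z^*$ with $\xi$.

(a) Here $f\equiv1$ and $a_i=a_i^0$. We remove the zero frequency without changing the process on $T/h$. Choose a smooth $w$ on $\mathbb R/\mathbb Z$ that vanishes on $T$ and has integral one. Since $\int a_i^0=0$,

$$Z^\circ:=Z^*-\Big(h\int Z^*\Big)w(h\,\cdot)=\sum_ig_i(a_i^0+e_i^\circ),\qquad e_i^\circ=e_i-\Big(h\int e_i\Big)w(h\,\cdot).$$

Both $Z^\circ$ and $\xi$ have integral zero. At $\omega=2\pi hl$, the subtracted function has a coefficient of modulus at most $C\sqrt h\,|e_i|_0(1+|l|)^{-r}$. Thus $e_i^\circ$ satisfies (4.1) and (4.3) with $|e_i|_r$ on the right, and (4.2) holds for $Z^\circ$. With $\omega_0=h$,

$$E\sum_i|We_i^\circ|^2\le Cn\nu^4/h=C/(nh^3)\to0.$$

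The process $\zeta$ now affects only $\omega=0$. Applying (4.4)–(4.6) to the other coordinates shows that the total variation distance between the laws of $\Pi Z^\circ$ and $\Pi\xi$ tends to zero. So they can be made equal with probability tending to one, and (4.2) finishes the proof.

(b) Take $\omega_0=Bh$ with $B\ge1$. Since $\nu=o(h)$, Lemma 2.1 and (4.3) give

$$E\sum_i|\tilde b_i-\tilde a_i^0|^2\le Cn(\nu^2h^2+\nu^4)/(Bh)\le C/B.$$

By (4.4)–(4.6), the laws of the coefficients of $Z^*$ and of $\xi$ with $Bh\le|\omega|\le\Omega$ are within $CB^{-1/2}+o(1)$ in total variation.

We now use the maximal coupling theorem [Goldstein (1979); Thorisson (2000), Chapter 4]. It states that two random sequences in a Polish space have a single coupling under which, for every $l$, the probability that they differ at some index $\ge l$ equals the total variation distance between the laws of their tails from $l$ on. Apply it to the coefficients of $\Pi Z^*$ and $\Pi\xi$, ordered by frequency. For every $B$, they then agree for $|\omega|\ge Bh$ with probability at least $1-CB^{-1/2}-o(1)$.

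There are $O(B)$ remaining frequencies. For each of them, (2.2), (4.1) and Lemma 2.1 give $E|Z^*_\omega|^2+E|\xi_\omega|^2\le CB^2h^2$. Their contribution to the supremum norm has expectation at most $CB^2h^{3/2}$. Hence $P(\mathcal R_n>B^3h^{3/2})\le CB^{-1/2}+o(1)$ for every $B$.

(c) Take $\omega_0$ as in Lemma 4.2. Let $\zeta'$ be a copy of $\zeta$ independent of $\xi$, and let $\mathbf g=W(\xi+\zeta')$. By that lemma we can arrange that $W(Z^*+\zeta)=\bar\Sigma^{1/2}\mathbf g$ with probability tending to one. On this event

$$\Pi(Z^*-\xi)=\zeta'-\zeta+W^{-1}(\bar\Sigma^{1/2}-I)\mathbf g.\tag{4.7}$$

The first two terms have pointwise variance at most $C\omega_0^3\le C\nu^3$.

For the third, define $\lambda_t\in\mathcal Y$ by $\langle\lambda_t,Wz\rangle=\Pi z(t)$. Since $|\sqrt z-1|\le|z-1|$ for $z\ge0$, its variance at $t$ is at most $|(E\Xi)\lambda_t|^2$. Consider the kernel

$$R(t',t)=\sum_iE\{a_i^0(t')e_i(t)+e_i(t')a_i^0(t)+e_i(t')e_i(t)\}.$$

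The vector $(E\Xi)\lambda_t$ is obtained by applying $\Pi$ to $R$ in the second variable and $W$ in the first.

The kernel vanishes for $|t-t'|>2$. The point $x_i$ is within distance 1 of $t$ with probability $O(h)$. So by Lemma 2.1, the derivatives of $R$ of order at most $r$ in each variable are bounded by $Cnh(\nu\cdot\nu^3+\nu^4)\le C\nu^2$. Omitting $\Pi$ changes the vector by at most $Cn\Omega^{1-r}$ in norm, which is negligible for large $p$. By (4.3), $|(E\Xi)\lambda_t|^2\le C\nu^4/\omega_0\le C\nu^3$.

Each term of (4.7) is therefore a Gaussian element of $\mathcal Y$ with pointwise variance $O(\nu^3)$. By Bernstein's inequality for trigonometric polynomials, its supremum norm is at most twice its largest modulus on a grid of $O(d)$ points. This is $O_p(\nu^{3/2}\sqrt{\log n})$. □

## 5. Proof of Lemmas 2.1, 4.1 and 4.2

PROOF OF LEMMA 2.1. Part (a) holds because $f_h$ varies by $O(h)$ over a window.

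For (b), let $\delta=1+\delta_{[1,i)}(x_i)+\delta_{[1,n]}(x_i)$ and $\bar\Theta_i=(i-1)h\bar\Gamma(x_i;\cdot)$, so that $a_i=\kappa\bar\Theta_i/\varsigma$. The $t$-derivatives of $\Gamma(x,x';t)$ of order at most $r$ have bounded variation in $x'$. Those of $\bar\Gamma(x;t)^2$ have bounded variation in $x$.

Integration by parts therefore gives $|\Theta_i-\bar\Theta_i|_r\le C\delta$. For $|t-x_i|\le1$ it also gives

$$\sum_j\Gamma(x,x_j;t)=N\bar\Gamma(x;t)+O(\delta),\qquad\sum_j\bar\Gamma(x_j;t)^2=N\varsigma^2(t)+O(\delta),$$

and likewise for the derivatives. On $\mathcal E$, allowing repeated indices changes the triple sum in $D$ by $O(N^2)$. Hence, on $\mathcal E$,

$$|D-\varsigma^2|_r\le C\delta/N\quad\text{on }[x_i-1,x_i+1].\tag{5.1}$$

It follows that $\chi(D)=D^{-1/2}$ there and that $|e_i|_r\le C\kappa\delta$. With (2.3), this proves all of (b) except the bound on the conditional mean.

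For that bound, a Taylor expansion gives, in the norm $|\cdot|_r$,

$$e_i=\kappa(\Theta_i-\bar\Theta_i)/\varsigma+\kappa\chi'(\varsigma^2)(D-\varsigma^2)\bar\Theta_i+O(\kappa\delta^2/N).$$

Given $x_i$, the first term has mean zero. The second has mean $O(\nu^3)$, because $\kappa\bar\Theta_i=O(\nu)$ and $E(D\mid x_i)-\varsigma^2=O(1/N)$. The third has mean $O(\nu^3)$ by (2.3).

For (c), on $\mathcal E$ we have, in the norm $|\cdot|_r$,

$$\Theta_i=O(N),\quad\nabla_j\Theta_i=O(1),\quad\nabla_j\nabla_l\Theta_i=0,\quad\nabla_jD=O(N^{-1}),\quad\nabla_j\nabla_lD=O(N^{-2}).$$

Now use the product rule and the smoothness of $\chi$. □

PROOF OF LEMMA 4.1. We shall apply Lemma A.1 conditionally on the design. The main task is to show that the vectors $\Pi\Theta_i$ have no approximate lattice structure.

For $y\in\mathcal Y$, let $\Gamma_y(x,x')=\int y(t)\Gamma(x,x';t)\,dt$ and $\bar\Gamma_y(x)=\int y(t)\bar\Gamma(x;t)\,dt$. Put

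$$\theta_I(x)=\sum_{j\in I}\Gamma_y(x,x_j),\qquad\theta_i=\theta_{[1,i)}(x_i)=\int y\,\Theta_i.$$

In this proof, $\|\cdot\|$ is the $L_2$ norm with weight $f_h$ in each variable, and $m$ denotes an integer. For $|I|=m$ define the quadratic form

$$Q_m(y)=E\|\theta_I\|^2=h^2m(m-1)\|\bar\Gamma_y\|^2+hm\|\Gamma_y\|^2.$$

Fix $A'>0$. We claim that, with probability tending to one, all $y$ with $Q_n(y)\le n^{A'}$ satisfy

$$\max_i\theta_i^2\preceq Q_n(y),\qquad\sum_i\sin^2\theta_i\succeq N\min(1,Q_n(y)).\tag{5.2}$$

*Step 1: upper bounds.* With $k_v(s)=k(s)k(s+v)$ we have $\Gamma_y(x,x+v)=-\operatorname{sign}(v)\,(y*k_v)(x)$. So

$$\|\Gamma_y\|^2\asymp\sum_\omega|y_\omega|^2S_\Gamma(\omega),\qquad S_\Gamma=\int_{-2}^2|\hat k_v|^2dv.$$

Since $\int k_v\,dv=k$ and $-\int\operatorname{sign}(v)k_v\,dv=\phi$, the Cauchy–Schwarz inequality and $(K_p)$ give

$$4S_\Gamma\ge\max(|\hat k|^2,|\hat\phi|^2)\ge c(1+|\omega|)^{-2p-8}.$$

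Write $y=(1+\partial)^ry^\flat$ with $y^\flat\in\mathcal Y$, and put $\alpha(x)=\int_{x-1}^{x+1}|y^\flat|$. Then

$$\|\alpha\|+\|\alpha\|_\infty\le C\|y^\flat\|\le C\Omega^5\|\Gamma_y\|.\tag{5.3}$$

For each $v$, the function $x\mapsto\Gamma_y(x,x+v)$ lies in $\mathcal Y$. As $f$ is smooth, $\|\bar\Gamma_y^{(j)}\|\le C_j\Omega^j\|\Gamma_y\|$ for every $j$. Use the interpolation inequality $\|z\|_\infty^2\le C_j(\lambda\|z\|^2+\lambda^{1-2j}\|z^{(j)}\|^2)$, valid for $\lambda\ge1$, with $\lambda=\Omega^2$ and $j\ge1/\gamma$. This gives

$$\|\bar\Gamma_y\|_\infty^2\preceq\|\bar\Gamma_y\|^2+\|\Gamma_y\|^2/N.$$

Integrating by parts $r$ times in $t$, and then once in $x'$, gives

$$\big|\theta_I(x)-h|I|\bar\Gamma_y(x)\big|\le C\delta_I(x)\alpha(x).$$

Let $m_0=\lceil1/h\rceil$. The last three displays show that there is a $\Lambda$ with $1\le\Lambda\preceq1$ such that

$$\|\theta_I\|_\infty^2+\|\theta_I\|^2\le\Lambda Q_m(y)\tag{5.4}$$

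for all $y$, all $m_0\le m\le n$ and all regular $I$ with $|I|\le m$. This proves the first half of (5.2).

*Step 2: a quadratic lower bound.* Let $m_1=\lfloor n/(\Lambda\log^2n)\rfloor$. Write $\sum_{|I|=m}$ for the sum over the intervals $[i,i+m)$ with $1\le i\le n-m$. We show that, with probability tending to one,

$$\sum_{|I|=m}\|\theta_I\|^2\ge\tfrac14\,nQ_m(y)\qquad\text{for all }y\text{ and all }m_0\le m\le m_1.\tag{5.5}$$

Group the intervals by the residue of $i$ modulo $m$. Within a group, the quadratic forms $\|\theta_I\|^2\,1\{I\text{ regular}\}$ are i.i.d. Relative to $Q_m$, they are bounded by $\Lambda$ and have mean at least $1-o(1)$.

The matrix Chernoff inequality [Tropp (2012), Theorem 1.1] concerns independent positive semidefinite $d\times d$ matrices of norm at most $\Lambda$. If their expected sum has least eigenvalue $\mu$, then the least eigenvalue of the sum is below $\mu/2$ with probability at most $de^{-\mu/(8\Lambda)}$. Here $\mu/\Lambda\ge\frac12\log^2n$, so a union bound over $m$ and the residues gives (5.5).

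*Step 3: the compensator.* Fix $y$ with $Q_n(y)\ge1/\Lambda$, and let

$$\mathcal K=\sum_iE(\sin^2\theta_i\mid x_1,\dots,x_{i-1})=h\sum_i\|\sin\theta_{[1,i)}\|^2.$$

Since $\sin^2(a-b)\le2\sin^2a+2\sin^2b$, for every $m$ we have

$$\mathcal K\ge\frac h4\sum_{|I|=m}\|\sin\theta_I\|^2.\tag{5.6}$$

We show that $\mathcal K\succeq N$ by choosing $m$ according to the size of $y$.

Suppose first that $Q_{m_0}(y)\le1/\Lambda$. Let $m$ be the largest integer in $[m_0,m_1]$ with $Q_m(y)\le1/\Lambda$. Then $Q_m(y)\succeq1$, because $Q_{m+1}\le6Q_m$ and $Q_n\le2(n/m_1)^2Q_{m_1}$. On $\mathcal E$, (5.4) gives $|\theta_I|\le1$, so that $\sin^2\theta_I\ge\theta_I^2/2$. Now (5.5) and (5.6) give $\mathcal K\succeq N$.

Suppose next that $Q_{m_0}(y)>1/\Lambda$, so that $\|\Gamma_y\|\succeq1$. Put $v(x)=\sup_{x'}|\Gamma_y(x,x')|$, and note that $v\le C\alpha$. Apart from the factor $\operatorname{sign}(x-x')$, the function $\Gamma_y(x,\cdot)$ is Lipschitz with constant $C\alpha(x)$, and it vanishes outside $[x-2,x+2]$. Its modulus therefore sweeps out $[0,v(x)]$, and

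$$\int\sin^2\Gamma_y(x,x')\,dx'\ge\frac1{C\alpha(x)}\int_0^{v(x)}\sin^2z\,dz\ge c\,\frac{v(x)}{\alpha(x)}\min(1,v(x)^2).\tag{5.7}$$

By (5.3), $\|\alpha\|+\|\alpha\|_\infty\preceq\|\Gamma_y\|\le C\|v\|$. So for some $\Lambda_1\preceq1$, the set $F=\{v\ge\alpha/\Lambda_1\}$ carries at least half of $\|v\|^2$. Consequently

$$V:=\int_F\min(1,v^2)f_h\ge\frac{\|v\|^2}{2\max(1,\|v\|_\infty^2)}\succeq1.$$

For $|I|=m_0$ let $\eta_I=\int_F\min(\sin^2\theta_I,v^2)f_h$, which lies in $[0,V]$. For each $x$, restrict to the event that exactly one $x_j$ with $j\in I$ lies within distance 2 of $x$. Then (5.7) yields $E\eta_I\succeq V$.

Each residue class contains at least $N/2$ independent variables $\eta_I$. By the scalar Chernoff inequality and (5.6), $\mathcal K\succeq N$ outside an event of probability at most $m_0e^{-N/\Lambda_2}$, where $\Lambda_2\preceq1$.

*Step 4: uniformity in $y$.* Since $e^{-z}\le1-z/2$ on $[0,1]$,

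$$E\exp\Big(\tfrac12\mathcal K-\sum_i\sin^2\theta_i\Big)\le1.$$

Combine this with Step 3. There is a $\Lambda_3\preceq1$ such that, for each fixed $y$ with $Q_n(y)\ge1/\Lambda$,

$$P\Big(\mathcal E\text{ and (5.5) hold, and }\sum_i\sin^2\theta_i\le N/\Lambda_3\Big)\le e^{-N/\Lambda_3}.$$

The set $\{1/\Lambda\le Q_n\le n^{A'}\}$ has an $n^{-2}$-net, in the norm $Q_n^{1/2}$, with at most $n^{Cd}$ points. A union bound over the net succeeds because $\Lambda_3\,d\log n/N\preceq1/(nh^2)$. By (5.4), passing to the nearest net point changes $\sum\sin^2\theta_i$ by at most 1.

This proves the second half of (5.2) for $Q_n(y)\ge1/\Lambda$. By homogeneity, it also gives $\sum\theta_i^2\succeq NQ_n(y)$ for all $y$. If $Q_n(y)<1/\Lambda$, then $|\theta_i|\le1$ and $\sin^2\theta_i\ge\theta_i^2/2$. Thus (5.2) is proved.

*Step 5: conclusion.* Condition on a design that satisfies (5.2). Let $c_i$ be the vectors $\Pi\Theta_i$, linearly transformed so that $\sum c_i^{\otimes2}=I$. Each $y$ corresponds to a vector $y'$ with $\langle y',c_i\rangle=\theta_i$, and $|y'|^2=\sum\theta_i^2\succeq NQ_n(y)$. Hence $|c_i|^2\preceq1/N$.

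If $\max|\theta_i|\le1$, then $\sum\sin^2\theta_i\ge|y'|^2/2$. Otherwise $Q_n(y)\succeq1$, and so $\sum\sin^2\theta_i\succeq N$, provided that $|y'|^2\le n^{A'}$. With $A'=4(A+4)$, Lemma A.1 applies with exponent $A+4$ and some $M\succeq N$.

Realize the Gaussian vector of that lemma as $\sum g_ic_i$, where the $g_i$ are conditionally independent standard normal variables. Since $\sum\|\Theta_i\|_2^2\le Cn^3$, undoing the transformation gives $\|\sum(s_i-g_i)\Pi\Theta_i\|_\infty=O_p(n^{-A})$. By (4.1), the frequencies above $\Omega$ contribute $O_p(n^2\Omega^{1-r})$, which is $O_p(n^{-A})$ for large $p$. It remains to multiply by the bounded function $\kappa\chi(D)$. □

PROOF OF LEMMA 4.2. Put $y_i=\tilde a_i^0+\tilde e_i$. By Lemma 2.1 and (4.3), on $\mathcal E$ and for distinct $i,j,l$,

$$|\tilde a_i^0|+|y_i|\preceq\nu,\qquad|\tilde e_i|\preceq\nu^{3/2},\qquad|\nabla_jy_i|\le C\nu^{5/2},\qquad|\nabla_j\nabla_ly_i|\le C\nu^{9/2}.\tag{5.8}$$

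For $i\ne j$, $\nabla_jy_i=\nabla_j\tilde e_i$ vanishes unless $x_i$ is within distance 2 of the old or the new position of $x_j$. On $\mathcal E$ there are at most $C\nu^{-2}$ such $i$.

*Step 1: the operator norm.* Let $\Upsilon=\sum\tilde e_i^{\otimes2}$. For a unit vector $z\in\mathcal Y$, write $Wz=(1+\partial)^rz^\flat$. By $(K_p)$, $|z^\flat|\le C/\omega_0$. Integration by parts gives

$$\langle z,\tilde e_i\rangle^2\le C|e_i|_r^2\int_{x_i-1}^{x_i+1}(z^\flat)^2.$$

By Lemma 2.1(b), $\|E\Upsilon\|_{op}\le Cnh\nu^4/\omega_0^2=C/B^2$, where $C$ does not depend on $B$.

By (5.8), $\|\nabla_j\Upsilon\|_{HS}\preceq\nu^3+\nu^{-2}\nu^{3/2}\nu^{5/2}\le2\nu^2$. The Efron–Stein inequality then gives $E\|\Upsilon-E\Upsilon\|_{HS}^2\preceq n\nu^4\to0$. Also, by the Cauchy–Schwarz inequality,

$$\|\Xi\|_{op}\le\tfrac1{16}\|\Sigma^0\|_{op}+17\|\Upsilon\|_{op}.$$

Using (4.4) and taking $B$ large, we obtain

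$$E\big(\|\Xi\|_{op}-\tfrac1{12}\big)_+\to0,\qquad\|E\Xi\|_{op}\le\tfrac18,\qquad E\Big\|\sum y_i^{\otimes2}\Big\|_{op}\le C.\tag{5.9}$$

Moreover, $\sum|\tilde b_i-y_i|^2\le Cn\nu^2h^2/\omega_0\le Ch/\nu$, which tends to zero because $\beta>1/3$. So (4.4) and (4.5) give

$$\|\Sigma-I-\Xi\|_{HS}\to0\quad\text{in probability}.\tag{5.10}$$

*Step 2: linearization.* Let $\Delta_j=E(\Xi\mid x_j)-E\Xi$ and $M_j=\Delta_1+\dots+\Delta_j$. The Hoeffding decomposition gives

$$E\|\Xi-E\Xi-M_n\|_{HS}^2\le\sum_{j<l}E\|\nabla_j\nabla_l\Xi\|_{HS}^2.$$

The second difference vanishes unless one of the two positions of $x_j$ is within distance 4 of one of the two positions of $x_l$. This event has probability $O(h)$. On it, by (5.8), the terms $i\in\{j,l\}$ contribute $\preceq\nu^{7/2}$, and the others contribute $\preceq\nu^{-2}(\nu^{11/2}+\nu^5)$. Hence

$$E\|\Xi-E\Xi-M_n\|_{HS}^2\preceq n^2h\nu^6=n\nu^4\to0.\tag{5.11}$$

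By (5.9) and (5.11), $E(\|M_n\|_{op}-5/24)_+\to0$. The sequence $(\|M_j\|_{op}-5/24)_+$ is a submartingale, so Doob's inequality gives

$$P\big(\max_j\|M_j\|_{op}>1/4\big)\to0.\tag{5.12}$$

*Step 3: the increments.* We have $\Delta_j=E(\nabla_j\Xi\mid x_j)$. In $\nabla_j\Xi$, the term $i=j$ has norm $\preceq\nu^{5/2}$. The others together have norm $\preceq\nu^{-2}\cdot\nu\cdot\nu^{5/2}$. So

$$\|\Delta_j\|_{HS}\preceq\nu^{3/2}.\tag{5.13}$$

Let $\mathcal C_j=E\,\Delta_j\otimes\Delta_j$ be the covariance operator of $\Delta_j$. Let $L$ be a symmetric matrix with $\|L\|_{HS}=1$, and use primes for values after $x_j$ is resampled. Then

$$|\langle L,y_i^{\otimes2}-y_i'^{\otimes2}\rangle|\le2\min(|Ly_i|,|Ly_i'|)\,|\nabla_jy_i|+|\nabla_jy_i|^2.$$

Let $\sum^*$ run over the $i\ne j$ with $x_i$ within distance 2 of $x_j$ or $x_j'$. The Cauchy–Schwarz inequality gives

$$\langle L,\nabla_j\Xi\rangle^2\preceq\nu^5+\nu^3\sum\nolimits^*\min(|Ly_i|,|Ly_i'|)^2.$$

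For $i\ne j$, the pair $(x_i,y_i')$ is independent of $x_j$, and $(x_i,y_i)$ is independent of $x_j'$. So the last sum has expectation at most $ChE\sum_i|Ly_i|^2$, which is at most $Ch$ by (5.9). Since $\nu^2\le h$, we obtain $\|\mathcal C_j\|_{op}\preceq h\nu^3$.

By (5.13), $\operatorname{tr}\mathcal C_j\preceq\nu^3$. Therefore $\|\mathcal C_j\|_{HS}\preceq\sqrt h\,\nu^3$, and

$$\sum_j\big(\|\mathcal C_j\|_{HS}+E\|\Delta_j\|_{HS}^3\big)\preceq n\sqrt h\,\nu^3+n\nu^{9/2}\le2(nh^2)^{-1/2}.$$

By our choice of $\gamma$, the left side tends to zero.

Lemma A.2 now shows that the mixture of the laws $N(0,\bar\Sigma+M_\tau)$ approaches $N(0,\bar\Sigma)$ in total variation, with $\tau$ as defined there. By (5.10)–(5.12), $\|\Sigma-\bar\Sigma-M_\tau\|_{HS}\to0$ in probability. An application of (4.6) completes the proof. □

## APPENDIX

In the first lemma, $d$, $M$ and the $c_i$ depend on $n$, and the conclusion is uniform over all $c_i$ that satisfy the hypotheses.

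**LEMMA A.1.** *Fix $A\ge1$. Let $c_1,\dots,c_n\in\mathbb R^d$ satisfy $\sum c_i^{\otimes2}=I$ and $|c_i|^2\le1/M$, where $d\log^2n/M\to0$. Suppose that*

$$\sum_i\sin^2\langle y,c_i\rangle\ge\tfrac12\min(|y|^2,M)\qquad\text{for }|y|\le n^{2A}.$$

*If the $s_i$ are independent fair signs, then $\sum s_ic_i$ can be coupled with a standard normal vector at distance $O_p(n^{-A}\sqrt d)$.*

PROOF. Let $\eta=n^{-A}$ and $\varrho=(1-\eta^2)^{1/2}$. It suffices to show that the $\chi^2$ divergence of $\varrho\sum s_ic_i+\eta\mathbf g$ from $N(0,I)$ tends to zero, where $\mathbf g$ is an independent standard normal vector.

Expand the density ratio in Hermite polynomials. The isometry of Bargmann (1961) gives

$$1+\chi^2=\pi^{-d}\int_{\mathbb C^d}|F(z)|^2e^{-|z|^2}dz,\qquad F(z)=\prod_i\cosh(w_i)e^{-w_i^2/2},\qquad w_i=\varrho\langle z,c_i\rangle.$$

Write $z=x+\mathrm iy$. Since $|\cosh(a+\mathrm ib)|^2=\cosh^2a-\sin^2b$ and $\cosh^2a\le e^{a^2}$,

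$$|F(z)|^2e^{-|z|^2}\le e^{-|x|^2-\eta^2|y|^2}\prod_i\Big(1-\frac{\sin^2\operatorname{Im}w_i}{\cosh^2\operatorname{Re}w_i}\Big).$$

Put $R=24Ad\log n$. Then $R=o(M)$, and $M\le n\le\eta^{-2}$. We cover $\mathbb C^d$ by three regions.

The region where $|x|^2>R$ or $|y|>\eta^{-2}$ contributes at most $2\eta^{-d}2^{d/2}e^{-R/2}\to0$.

In the region where $|x|^2\le R$ and $R<|y|^2\le\eta^{-4}$, we have $\cosh^2\operatorname{Re}w_i\le3$ and $\sum\sin^2\operatorname{Im}w_i\ge R/4$. It contributes at most $\eta^{-d}e^{-R/12}\to0$.

In the region $|z|^2\le2R$, the $w_i$ tend to zero uniformly. So

$$\log|F|^2\le C\sum_i|w_i|^4\le2CR\max_i|w_i|^2.$$

Under the weight $\pi^{-d}e^{-|z|^2}$, each $|w_i|^2$ is exponential with mean at most $1/M$. With $q=M/(4CR)$, Jensen's inequality bounds the contribution by $(\sum_iEe^{M|w_i|^2/2})^{1/q}\le(2n)^{1/q}\to1$. □

**LEMMA A.2.** *Let $\bar\Sigma\ge\frac78I$. Let $\Delta_1,\dots,\Delta_n$ be independent centered symmetric random matrices with $\|\Delta_j\|_{HS}\le1/8$, and let $M_j$ be their partial sums. Let $\tau$ be the first $j$ with $\|M_j\|_{op}>1/4$, or $n$ if there is none. If $\varphi_\Sigma$ is the $N(0,\Sigma)$ density, then for an absolute constant $C$,*

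$$\|E\varphi_{\bar\Sigma+M_\tau}-\varphi_{\bar\Sigma}\|_1\le C\sum_j\big(\|E\,\Delta_j\otimes\Delta_j\|_{HS}+E\|\Delta_j\|_{HS}^3\big).$$

PROOF. We follow Lindeberg's replacement method. The heat equation gives

$$\frac{d^l}{d\theta^l}\varphi_{\Sigma+\theta\Delta}=2^{-l}\langle\Delta^{\otimes l},\partial^{2l}\varphi_{\Sigma+\theta\Delta}\rangle,$$

where $\partial^{2l}$ is the tensor of derivatives of order $2l$. If $\Sigma\ge I/2$, orthogonality of the Hermite polynomials gives $\|\langle L,\partial^{2l}\varphi_\Sigma\rangle\|_1\le2^l\sqrt{(2l)!}\,\|L\|_{HS}$ for every tensor $L$.

On $\{\tau\ge j\}$, expand $\varphi_{\bar\Sigma+M_j}$ to second order around $\bar\Sigma+M_{j-1}$. All covariance matrices on this segment are at least $I/2$. Average over $\Delta_j$, which is independent of the past. The first-order term vanishes. The second has $L_1$ norm at most $C\|E\,\Delta_j\otimes\Delta_j\|_{HS}$, and the remainder has $L_1$ norm at most $CE\|\Delta_j\|_{HS}^3$. Now sum over $j$. □

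**LEMMA A.3.** *For every odd $p\ge3$ there is a symmetric probability density supported in $[-1,1]$ that satisfies $(K_p)$.*

PROOF. Let $j=p+5$, which is even. Let $\psi$ be the density of the average of $j$ independent uniform variables on $[-1,1]$. It is even, decreasing on $[0,1]$ and of class $C^{j-2}$, and $\hat\psi(\omega)=\{\sin(\omega/j)/(\omega/j)\}^j\ge0$. Put

$$\Psi(x)=\frac2{\psi(0)}\int_{1/2}^1\psi(x/s)\,ds.$$

Then $\Psi(0)=1$. Averaging over $s$ removes the zeros of the transform, so $\hat\Psi(\omega)\ge c(1+|\omega|)^{-j}$. In particular $\Psi''(0)<0$.

The function $(1-\Psi(x))/x^2=-\int_0^1(1-u)\Psi''(ux)\,du$ is therefore positive and of class $C^{p+1}$. Hence $q(x)=\operatorname{sign}(x)(1-\Psi(x))^{1/2}$ is of class $C^{p+1}$. It is odd and nondecreasing, and it equals 1 for $x\ge1$. The kernel $k=q'/2$ has $K=(1+q)/2$, and so $\Phi=\Psi/4$. □
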